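# The Effective Number of Arms in Correlated Bandits with a Latent Random Source

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandits whose $K$ arms are known functions of a hidden random variable $X$, and determine how the worst-case regret scales with $K$. Let the reward functions have smoothness $s$ on $[0,1]^d$, and let $X$ have an unknown density of bounded $L^2$ norm. We show that the minimax regret after $T$ rounds is $\sqrt{K_*T}$ up to a factor $T^{o(1)}$, where $K_*=\min\{K,T^{d/(2s+d)}\}$. This holds for every $K$ when $X$ is scalar, and for $K\le\exp(T^{o(1)})$ in higher dimensions. For a scalar source with Lipschitz rewards, the rate is $\min\{\sqrt{KT},T^{2/3}\}$. The upper bound comes from an analysis of Thompson sampling that chains over random level sets of the best reward function. The lower bound builds a locally decodable code into the level sets. In contrast, single-peaked Lipschitz rewards allow regret $O(\sqrt T\log^3T)$, for any number of arms and any distribution of $X$.

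## 1. Introduction

**Multi-armed Bandits.** With $K$ unrelated arms, the worst-case regret is of order $\sqrt{KT}$ [3]. Gupta, Joshi and Yağan [1] introduced a model in which arm $k$ pays $g_k(X)$, where $g_k$ is known and $X$ is hidden and drawn afresh in each round. Their aim was to show that a common source reduces the number of arms that need exploring. They achieve this for a fixed instance as $T\to\infty$: only the *competitive* arms contribute logarithmic regret. Their worst-case bound grows polynomially in $K$, however. They leave the scaling with $K$, Thompson sampling and random rewards as future work.

**Related Work.** Pseudo-reward methods were developed further in [2]. The optimal coefficient of $\log T$ for a fixed structured instance is studied in [4, 5, 6]. These results do not determine how the worst case depends on $K$.

The model is also a linear bandit in a Hilbert space. The effective-dimension method [7] then leads to regret $T^{(s+d)/(2s+d)}\sqrt{\log K}$, up to logarithms. For arbitrarily many Lipschitz arms on $[0,1]$, combining that method with a covering gives $T^{3/4}$. This cannot be improved by an argument that uses only the mean rewards and boundedness (Proposition 5).

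The exponent $(s+d)/(2s+d)$ is familiar from continuum-armed and kernel bandits [8, 9], where the lower bounds hide a small bump under independent noise. Here there is no independent noise, and the exact reward carries information about $X$. The $T^{2/3}$ lower bound for posted prices [10] concerns a scalar source, but uses discontinuous rewards. We know of no earlier lower bound with exponent above $1/2$ for a scalar source with exactly observed Lipschitz rewards.

**Main Contributions.**

1. For a scalar source, we prove an upper bound that stops growing with $K$ (Theorem 1). It lowers the Lipschitz exponent from $3/4$ to $2/3$.
2. We prove a matching lower bound for every dimension and every integer smoothness (Theorem 3). Even a scalar source with smooth rewards can hide polynomially many essentially unrelated arms.
3. We show that this is impossible for single-peaked rewards (Theorem 4). For them, seeing only the reward is as good as seeing $X$, up to logarithms.

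Our upper bound builds on the information-ratio method [11, 12], its chained form [13], Maurey's sampling argument [14], and minimax duality as in [15]. The new step is to chain over sampled level sets. The lower bound uses an approximate locally decodable code [16, 18], obtained from matching vectors on a sphere [17] and interpolation in the spirit of the nonuniform FFT [19]. Theorem 4 adapts eluder sequences [21] and parallel greedy spanners [20].

**Applications.** Scalar sources arise when profit depends on an unknown demand, throughput on a channel state, or satisfaction on a customer's position along one axis of taste. Theorem 1 bounds the cost of offering arbitrarily many options in such problems. Theorem 4 applies when each option works best near one value of the hidden variable. It covers, after rescaling, the continuous examples simulated in [1].

## 2. Problem Formulation

### 2.1 System Model and Regret Definition

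The variables $X_1,X_2,\dots$ are i.i.d. with unknown law $P$ on $[0,1]^d$. In round $t$ the learner picks $k_t\in\{1,\dots,K\}$ and observes only $g_{k_t}(X_t)$. Write $\langle g,u\rangle=\int g\,du$, and let $k^*$ maximize $\langle g_k,P\rangle$, with ties broken by index. The expected regret is
$$
\mathbb E[Reg(T)]=\sum_{t=1}^T\mathbb E\langle g_{k^*}-g_{k_t},P\rangle .
$$

Fix an integer $s\ge1$ and a number $B\ge2$. Let $\mathcal G_s$ consist of the functions $g:[0,1]^d\to[0,1]$ whose partial derivatives of orders $1,\dots,s-1$ are bounded by $1$, and whose derivatives of order $s-1$ are $1$-Lipschitz. In particular, $\mathcal G_1$ is the class of $1$-Lipschitz functions into $[0,1]$. Let $\mathcal P_B$ consist of the laws with a density $f$ satisfying $\int f^2\le B^2$.

**Definition 1 (Minimax Regret and Effective Number of Arms).** For $K\ge2$ and $T\ge3$,
$$
R(K,T)=\sup_{g_1,\dots,g_K\in\mathcal G_s}\ \inf_{\text{policy}}\ \sup_{P\in\mathcal P_B}\mathbb E[Reg(T)],
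\qquad K_*=\min\{K,\,T^{d/(2s+d)}\}.
$$

Constants $c,C>0$ may change between lines. They depend only on $s,d,B$ and, in the lower bound, on the accuracy parameter. Logarithms are natural unless a base is shown.

**Remark 1.** The upper bounds hold with Lebesgue measure replaced by any fixed reference probability measure. For a source on $J$ known points, the density condition can thus be read as $J\sum_jp_j^2\le B^2$.

### 2.2 Information in the Level Sets: Intuition and Examples

**Example 1 (Small Bumps Are Not Hard).** Let $d=1$, and let each of $m$ arms be a constant plus a bump of width $1/m$ and height of order $m^{-s}$. Since rewards are exact, the learner can magnify them by $m^s$. The regret is at most of order $m^{-s}\sqrt{mT}\le\sqrt T$. Adding a common ramp that dominates the bumps makes the arms invertible, which reveals $X$.

**Example 2 (Level Sets Are Queries).** Let $d=1$, and let $F$ be the distribution function of $X$. Pulling arm $k$ gives a sample of $P(g_k>y)$ for every level $y$. This probability is a signed sum of values of $F$ at the points where $g_k$ crosses $y$. A Lipschitz function crosses a typical level only a few times, so a random level set has a short description. This is the basis of the upper bound.

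In a hard instance, every level of arm $k$ must report whether $k$ is best, and nothing else. So many disjoint small sets of queries to $F$ must all recover the same bit, which is the defining property of a locally decodable code. Single-peaked arms make only two queries per level, and short two-query codes carry very few bits.

## 3. The Algorithms

### 3.1 Thompson Sampling

Given a prior on $P$, Thompson sampling draws $k_t$ from the posterior law of $k^*$. We bound its Bayesian regret for every prior. Minimax duality then gives a single policy with the same guarantee for every $P$.

### 3.2 Elimination for Single-Peaked Rewards

Call $g:[0,1]\to[0,1]$ *single-peaked* if it is nondecreasing up to some point and nonincreasing afterwards. This includes monotone functions. Put $\Lambda=C_1\log T$, where $C_1$ is a large absolute constant.

**Definition 2 (Independent Sequence of Arms).** Arms $k_1,\dots,k_N$ form a *$(\delta,\rho)$-independent* sequence if, for each $i$, there is a difference $u_i$ of two laws on $[0,1]$ such that
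$$
\sup_y|u_i(g_{k_j}>y)|\le\delta\quad(j<i),\qquad
\mathrm{Leb}\{y\in(0,1):|u_i(g_{k_i}>y)|>\Lambda\delta\}\ge\rho .
$$

**Algorithm 1.** All arms start active. For $p=1,2,\dots$, as long as $\epsilon=2^{-p}\ge T^{-1/2}\log T$, run the following phase.

1. For each $\rho\in\{1,\frac12,\dots,\epsilon\}$, set $\delta=\epsilon/\rho$. Choose a $(\delta,\rho)$-independent sequence of active arms that no active arm extends. Pull each of its arms in a batch of $\lceil8\delta^{-2}\log T\rceil$ rounds.
2. Choose a law $\hat P$ under which, for every batch of this phase, the distribution function of the reward is uniformly within $\delta/2$ of the empirical one. If there is none, choose any law.
3. Deactivate the arms whose mean under $\hat P$ is more than $2E_p$ below that of the best active arm, where $E_p=(2p+1)\Lambda\epsilon$.

After the last phase, keep pulling any active arm. Stop whenever round $T$ is reached.

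## 4. Regret Analysis and Bounds

Proofs are given in the appendices.

### 4.1 Worst-Case Bounds for Smooth Rewards

**Theorem 1 (Upper Bound for a Scalar Source).** *Let $d=1$. For every $K$,*
$$
R(K,T)\le C\sqrt{K_*T}\,\log^{3/2}T .
$$
*The Bayesian regret of Thompson sampling obeys the same bound under every prior on $\mathcal P_B$. If $P$ may be any law on $[0,1]$, both statements hold with $T^{1/(2s)}$ in place of $K_*$.*

The next bound is the standard effective-dimension estimate. We include it to cover $d\ge2$.

**Theorem 2 (Upper Bound in Any Dimension).** *We have $R(K,T)\le C\sqrt{K_*T\log K}$. The same bound holds for the Bayesian regret of Thompson sampling under every prior on $\mathcal P_B$.*

**Theorem 3 (Lower Bound).** *For all $s,d$ and $\eta>0$, there is $c>0$ such that, for all $K$ and $T$,*
$$
R(K,T)\ge c\,K_*^{1/2-\eta}\sqrt T .
$$
*The hard instances have infinitely differentiable rewards and densities with values in $[\frac12,\frac32]$.*

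**Remark 2.** For a scalar source, Theorems 1 and 3 give
$$
R(K,T)=\min\{\sqrt{KT},\ T^{(s+1)/(2s+1)}\}\cdot T^{\pm o(1)}
$$
uniformly in $K$. In the worst case, the common source gives no polynomial benefit until $K$ reaches $T^{1/(2s+1)}$. Beyond that point, additional arms are essentially free. Infinite families are covered too, because restricting to a finite $1/T$-net in the supremum norm adds at most $1$ to the regret.

### 4.2 Single-Peaked Rewards

**Theorem 4 (Single-Peaked Rewards).** *Let $d=1$, and let all reward functions be single-peaked and $1$-Lipschitz. For every $K$ and every law $P$, Algorithm 1 satisfies $\mathbb E[Reg(T)]\le C\sqrt T\log^3T$, where $C$ is an absolute constant.*

**Remark 3.** Order $\sqrt T$ is necessary already for the two arms $x$ and $1-x$, which reveal $X$. On the other hand, the scalar instances in Theorem 3 can be taken to have $O(K_*^\eta)$ monotone pieces per arm. So two pieces permit regret near $T^{1/2}$, while $T^\eta$ pieces can force regret $T^{2/3-\eta}$ for Lipschitz rewards.

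### 4.3 Random Rewards

A standard hypercube construction shows that Theorem 1 depends on observing the rewards exactly.

**Proposition 5.** *Let $d=1$, and suppose that arm $k$ returns a Bernoulli variable with mean $g_k(X_t)$. For sufficiently large $K$, depending on $T$, the minimax regret is at least $c\,T^{(s+2)/(2s+2)}$. For $s=1$ this is $c\,T^{3/4}$.*

## 5. Concluding Remarks

In the worst case, a latent source with smooth rewards reduces $K$ arms to about $\min\{K,T^{d/(2s+d)}\}$ arms, in the ranges of $K$ stated above. Several cases remain open. For $d\ge2$, we do not determine the exponent when $\log K$ is polynomial in $T$. For scalar Lipschitz rewards with no density assumption, we only place it in $[2/3,3/4]$. We also do not determine the $T^{o(1)}$ factor. Finally, the prior-free policy in Theorem 1 comes from duality, and we make no claim of computational efficiency for it or for Algorithm 1.

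## Appendix A. Standard Results from Previous Works

**Fact 1 (Piecewise Taylor Approximation).** For each $m\ge1$, there is a space $V$ of bounded functions with $\dim V\le m$ such that every $g\in\mathcal G_s$ is within $Cm^{-s/d}$ of $V$ in the supremum norm.

**Fact 2 (Divergences).** For laws $Q,Q'$, we have $2\,\mathrm{TV}(Q,Q')^2\le\mathrm{KL}(Q\|Q')\le\chi^2(Q\|Q')$. For a fixed policy, the KL divergence between the laws of the history in two instances is the sum of the per-arm divergences, weighted by the expected numbers of pulls in the first instance.

**Fact 3 (DKW Inequality [22]).** The empirical distribution function of $N$ i.i.d. samples has uniform error exceeding $x$ with probability at most $2e^{-2Nx^2}$.

**Fact 4 (Minimax Theorem).** Suppose there are finitely many deterministic policies and the losses are bounded. Then the minimax loss of randomized policies equals the supremum of the Bayes loss over finitely supported priors.

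## Appendix B. Lemmas Required to Prove Theorems 1 and 2

**Lemma 1 (Decoupling).** *Let $(v,u)$ be a random pair taking finitely many values. Suppose $v$ is a function within $\varepsilon$, in the supremum norm, of a fixed space $V$ of dimension at most $m$, and $u$ is a difference of two laws. Let $v'$ be a copy of $v$ independent of $u$, and put $J=\mathbb E\langle v',u\rangle^2$. Then*
$$
\mathbb E\langle v,u\rangle\le\sqrt{2mJ}+4\beta\varepsilon .
$$
*One can always take $\beta=\sqrt m$. If both laws lie in $\mathcal P_B$, one can take $\beta=B$.*

*Proof.* In the second case, identify $u$ with its density, so that $\|u\|_{L^2}\le2B$. Let $\Sigma=\mathbb E[v\otimes v]$ on $L^2$. Its eigenvalues after the largest $m$ sum to at most $\mathbb E\,\mathrm{dist}(v,V)^2\le\varepsilon^2$. For $\lambda>0$, Cauchy–Schwarz gives
$$
\mathbb E\langle v,u\rangle
\le\sqrt{\operatorname{tr}\Sigma(\Sigma+\lambda)^{-1}}\ \sqrt{\mathbb E\langle u,(\Sigma+\lambda)u\rangle}
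\le\sqrt{m+\varepsilon^2/\lambda}\ \sqrt{J+4B^2\lambda}.
$$
Take $\lambda=\varepsilon^2/m$, or let $\lambda\downarrow0$ if $\varepsilon=0$.

In the general case, choose $\bar v\in V$ within $\varepsilon$ of $v$. Give $V$ any inner product and regard $u$ as a functional on $V$. The same argument with $\lambda\downarrow0$ gives $\mathbb E\langle\bar v,u\rangle\le(m\,\mathbb E\langle\bar v',u\rangle^2)^{1/2}$. Since $|\langle v-\bar v,u\rangle|\le2\varepsilon$ for every value of $u$, we obtain $\mathbb E\langle v,u\rangle\le\sqrt m(\sqrt J+2\varepsilon)+2\varepsilon$. ∎

We choose the parameters as follows.

- Under the density assumption, let $m=\lceil K_*\rceil$ and $\beta=B$. If $K_*=K$, let $V$ be the span of the reward functions. Otherwise use Fact 1.
- For an arbitrary scalar source, let $m=\lceil T^{1/(2s)}\rceil$ and $\beta=\sqrt m$, and use Fact 1.

In each case, every reward function is within some $\varepsilon_0$ of $V$, where
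$$
\beta\varepsilon_0T\le C\sqrt{mT}. \tag{1}
$$

We analyze Thompson sampling when the observation is $o_{k_t}(X_t)$, for known measurable functions $o_k$ with values in $[0,1]$ and $\|o_k-g_k\|_\infty\le T^{-2}$. The choice $o_k=g_k$ is ordinary Thompson sampling. Rounding rewards down to multiples of $T^{-2}$ leaves finitely many deterministic policies. By Fact 4, it therefore suffices to prove the Bayesian bounds for such $o_k$.

Let $\mathbb E_t$ denote expectation given the history before round $t$. Given that history, $k_t$ is independent of $P$ and has the law of $k^*$. Put
$$
D_k(u)=\sup_y|u(o_k>y)|.
$$

**Lemma 2 (Information).** *Let $Z$ be a finite-valued function of $k^*$ and of auxiliary randomness that is independent of $P$ and the whole interaction. Put $u_Z=\mathbb E_t[P\mid Z]-\mathbb E_t[P]$. Let $I_t(Z)$ be the mutual information between $Z$ and $(k_t,o_{k_t}(X_t))$ given the history. Then*
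$$
\mathbb E_t\,D_{k_t}(u_Z)^2\le\tfrac12I_t(Z),\qquad
\sum_{t=1}^T\mathbb E\sqrt{I_t(Z)}\le\sqrt{T\,H(Z)} .
$$

*Proof.* Condition on the history, so that $k_t$ is independent of $(P,Z)$. Given $k_t=k$, the observation has the law of $o_k$ under $\mathbb E_t[P]$. Given $Z$ as well, it has the law of $o_k$ under $\mathbb E_t[P\mid Z]$. The expected KL divergence of the latter law from the former is $I_t(Z)$, so the first claim follows from Fact 2. The chain rule gives $\sum_t\mathbb E I_t(Z)\le H(Z)$, and Cauchy–Schwarz gives the second claim. ∎

The class $\mathcal P_B$ is closed and convex in $L^2$, so it contains all conditional means of $P$ under a prior on $\mathcal P_B$. Write $g^*=g_{k^*}$. The conditional regret in round $t$ is
$$
\mathbb E_t\langle g^*-\mathbb E_tg^*,P\rangle. \tag{2}
$$

## Appendix C. Proofs of the Upper Bounds

**Proof of Theorem 2.** Take $Z=k^*$ and $v=g^*-\mathbb E_tg^*$. Then (2) equals $\mathbb E_t\langle v,u_Z\rangle$. For a fixed difference of laws $u$, the second moment of $\langle v,u\rangle$ is at most that of $\langle g^*,u\rangle$. Also $|\langle g_k,u\rangle|\le D_k(u)+2T^{-2}$. Hence, by Lemma 2, the quantity $J$ of Lemma 1 satisfies
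$$
\sqrt J\le\sqrt{I_t(Z)/2}+2T^{-2}.
$$
Apply Lemma 1 with $\varepsilon=2\varepsilon_0$ and sum over $t$. Lemma 2, (1) and $H(Z)\le\log K$ give the bound $C\sqrt{mT\log K}$. ∎

**Proof of Theorem 1.** We replace $k^*$ by a growing sample of level sets of $g^*$. A sample of size $r$ costs $r$ times the entropy of one level set, but leaves only a fraction $1/r$ of the variance. These two effects cancel at every scale.

*Step 1: One level set has small entropy.* Let $n=T^2$ and $\tilde g(x)=g^*(\lfloor nx\rfloor/n)$. Let $Y_1,Y_2,\dots$ be i.i.d. uniform on $[0,1]$, independent of everything else. Define the random functions
$$
Z_i=\mathbf 1\{\tilde g>Y_i\}.
$$
Given $k^*$ and the history, they are i.i.d. with mean $\tilde g$.

The function $Z_1$ is determined by its value at $0$ and by $n$ bits recording whether it changes between consecutive grid points. Since $g^*$ is $1$-Lipschitz, each bit equals one with probability at most $1/n$, and so has entropy at most $n^{-1}\log(en)$. Therefore
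$$
H(Z_1,\dots,Z_r)\le rh,\qquad h=\log(2en). \tag{3}
$$

*Step 2: Variance left after $r$ level sets.* Fix $t$. Put $\gamma_r=\mathbb E_t[g^*\mid Z_1,\dots,Z_r]$, with $\gamma_0=\mathbb E_tg^*$. For a scalar random variable $A$, write $\|A\|=(\mathbb E_tA^2)^{1/2}$. We claim that, for every fixed difference of laws $u$,
$$
\|\langle g^*-\gamma_r,u\rangle\|\le\frac{\|D_{k^*}(u)\|}{\sqrt{\max(r,1)}}+\frac5T. \tag{4}
$$
Conditional expectation minimizes squared error. So for $r\ge1$ we may replace $\gamma_r$ by $r^{-1}\sum_{i\le r}Z_i$, which gives
$$
\|\langle g^*-\gamma_r,u\rangle\|\le2/n+r^{-1/2}\|\langle Z_1,u\rangle\|.
$$
For $r=0$, replace $\gamma_0$ by zero and use Jensen's inequality. This gives the same bound as for $r=1$.

Next, let $A=\langle Z_1-\mathbf 1\{o_{k^*}>Y_1\},u\rangle$. We have $|A|\le2$. Integrating over $Y_1$ and using $\|\tilde g-o_{k^*}\|_\infty\le2/n$ gives $\mathbb E_t|A|\le4/n$. Hence $\|\langle Z_1,u\rangle\|\le\|D_{k^*}(u)\|+\sqrt{8/n}$, and (4) follows.

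*Step 3: The chain.* Let $\bar r$ be the least power of two that is at least $T^2$. For $r\in\{1,2,4,\dots,\bar r\}$, put
$$
v_r=\gamma_r-\gamma_{\lfloor r/2\rfloor},\qquad u_r=u_{(Z_1,\dots,Z_r)},\qquad I_{t,r}=I_t(Z_1,\dots,Z_r).
$$
The function $v_r$ has mean zero and is determined by $Z_1,\dots,Z_r$. So (2) equals
$$
\sum_r\mathbb E_t\langle v_r,u_r\rangle+\mathbb E_t\langle g^*-\gamma_{\bar r},P\rangle. \tag{5}
$$
For fixed $u$, the variable $\langle v_r,u\rangle$ is a conditional expectation of $\langle g^*-\gamma_{\lfloor r/2\rfloor},u\rangle$. By (4),
$$
\|\langle v_r,u\rangle\|\le\sqrt{2/r}\,\|D_{k^*}(u)\|+5/T.
$$
Now take the root mean square over an independent copy of $u_r$. The pair formed by $k^*$ and that copy has the law of $(k_t,u_r)$. By Lemma 2, the quantity $J$ for $(v_r,u_r)$ therefore satisfies $\sqrt J\le\sqrt{I_{t,r}/r}+5/T$.

The function $v_r$ is within $2\varepsilon_0$ of $V$. Lemmas 1 and 2, together with (1) and (3), give
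$$
\sum_{t=1}^T\mathbb E\langle v_r,u_r\rangle
\le\sqrt{2m}\left(\sqrt{\frac{T\cdot rh}{r}}+5\right)+8\beta\varepsilon_0T
\le C\sqrt{mT\log T}.
$$
There are $O(\log T)$ values of $r$.

*Step 4: The remainder.* Let $\phi=g^*-\gamma_{\bar r}$, and let $\|\cdot\|_2$ denote the Lebesgue $L^2$ norm. Comparing $\gamma_{\bar r}$ with the sample mean of the $Z_i$ gives
$$
\mathbb E_t\|\phi\|_2^2\le n^{-2}+1/\bar r\le2/T^2.
$$
Since $|\phi|\le1$ and $\phi$ is $2$-Lipschitz,
$$
\|\phi\|_\infty^2\le\|\phi\|_2^2+2\|\phi\|_2\|\phi'\|_2\le5\|\phi\|_2.
$$
So the last term of (5) is at most $3/\sqrt T$. The total regret is at most $C\sqrt{mT}\log^{3/2}T$, which proves the theorem for both choices of $m$. ∎

## Appendix D. Lower Bound Proofs

### D.1 A Short Code That Is Decoded by Shifts

Write $e(x)=\exp(2\pi\mathrm i x)$, and let $\delta_{jk}$ be the Kronecker delta.

**Lemma 3.** *Fix $\kappa\in(0,1]$. For every $N\ge2$, there are integers $n$ and $q$ with*
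$$
N\le n\le CN^{1+\kappa},\qquad q\le CN^\kappa,
$$
*and, for $j,k\le N$ and $\nu\le q$, tables $c_{j,\nu}:\mathbb Z\to[-1,1]$, weights $w_{k,\nu}:\mathbb Z\to[-C,C]$ and integer shifts $|\tau_{k,\nu}|\le n$, such that*
$$
\Big|\sum_{\nu=1}^q w_{k,\nu}(l)\,c_{j,\nu}(l+\tau_{k,\nu})-\delta_{jk}\Big|\le N^{-3}
\qquad\text{for all }j,k\text{ and all }l\in\mathbb Z. \tag{6}
$$

*Proof.* Fix an integer $D\ge3$ with $3/(D-2)\le\kappa$. Put $M=\lceil(DN)^{1/(D-2)}\rceil$ and $Q=DM^2$. The squared norm takes at most $Q$ values on $\{0,\dots,M-1\}^D$. So some sphere contains $N$ of these points, and we use them as the indices $j,k$.

For such points, $k\cdot(k-j)=|k-j|^2/2$ is an integer in $[0,Q)$, and it vanishes only when $j=k$. Hence
$$
\delta_{jk}=\frac1Q\sum_{r=0}^{Q-1}e(-r|k|^2/Q)\,e(\theta\cdot j),
\qquad \theta=\theta(r,k)=rk/Q \bmod 1\in[0,1)^D. \tag{7}
$$
We approximate each $e(\theta\cdot j)$ by a bounded number of integer powers of one complex number depending on $j$.

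Let $b=\lceil4\pi M^{1+1/D}\rceil$, and put
$$
z_i=\sum_{i'=i}^Dj_{i'}b^{\,i-1-i'},\qquad z_{D+1}=0,\qquad\alpha_j=z_1.
$$
Then $0\le z_i\le M/b$, $z_i\equiv b^{i-1}\alpha_j \pmod 1$, and $j_i=bz_i-z_{i+1}$. Thus
$$
\theta\cdot j=\sum_{i=1}^D\beta_iz_i,\qquad\beta_i=b\theta_i-\theta_{i-1}\in(-1,b),\qquad\theta_0=0.
$$
Since $|e(z_i)-1|\le\frac12M^{-1/D}$, the binomial series gives
$$
e(\beta_iz_i)=e(\lfloor\beta_i\rfloor z_i)\sum_{p\ge0}\binom{\beta_i-\lfloor\beta_i\rfloor}{p}(e(z_i)-1)^p .
$$
These binomial coefficients have modulus at most one. Keeping the first $p_0=4D^2$ terms therefore gives an error of at most $M^{-4D}$. The product of the $D$ truncated series differs from $e(\theta\cdot j)$ by at most $2^DM^{-4D}\le M^{-3D}\le N^{-3}$.

Expand this product. It is a combination of $p_0^D$ terms of the form
$$
e\Big(\sum_i\ell_iz_i\Big)=e(\alpha_j\tau),\qquad\tau=\sum_i\ell_ib^{i-1},\qquad \ell_i\in\mathbb Z,\quad|\ell_i|\le b+p_0 .
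$$
The coefficients are bounded in terms of $D$. Neither they nor the integers $\tau$ depend on $j$. Substituting into (7) gives
$$
\Big|\sum_\nu\gamma_{k,\nu}\,e(\alpha_j\tau_{k,\nu})-\delta_{jk}\Big|\le N^{-3},
$$
with $|\gamma_{k,\nu}|\le C$. The number of terms is $Qp_0^D\le CN^\kappa$, and $|\tau_{k,\nu}|\le CM^{D+1}\le CN^{1+\kappa}$.

Multiply by $e((\alpha_j-\alpha_k)l)$, which has modulus one and equals one when $j=k$. The summands become $\gamma_{k,\nu}e(-\alpha_kl)\,e(\alpha_j(l+\tau_{k,\nu}))$. Taking real parts splits each summand into two, with tables $\cos(2\pi\alpha_j\,\cdot)$ and $\sin(2\pi\alpha_j\,\cdot)$. This proves (6). ∎

### D.2 Moving the Level Sets Inside One Cell

Fix a smooth function $\chi$, compactly supported in $(0,1)$, with $\sum_{p\in\frac12\mathbb Z}\chi(y-p)=1$ for all $y$. Then $\int\chi=\frac12$. Write points of the unit cube as $(\xi,\zeta)$, where $\zeta$ is the last coordinate.

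**Lemma 4.** *For all sufficiently small $|a|$, there is a smooth $\Phi_a:[0,1]^d\to[0,1]$, increasing in $\zeta$ and equal to $\zeta$ near the boundary, such that $\|\Phi_a-\zeta\|_{C^s}\le C|a|$ and*
$$
\mathrm{vol}\{\Phi_a>y\}-\mathrm{vol}\{\zeta>y\}=a\chi(y)\qquad(y\in\mathbb R).
$$

*Proof.* Let $\phi$ be smooth and compactly supported in $(0,1)^{d-1}$, with integral one. If $d=1$, take $\phi=1$. For small $|a|$, the map $y\mapsto y-a\phi(\xi)\chi(y)$ is an increasing diffeomorphism of $[0,1]$. Let $\Phi_a(\xi,\cdot)$ be its inverse.

By the implicit function theorem, $\Phi_a$ is jointly smooth in $(a,\xi,\zeta)$. Since $\Phi_0=\zeta$, the norm bound follows. For $y\in[0,1]$, we have $\Phi_a>y$ exactly when $\zeta>y-a\phi(\xi)\chi(y)$. Integrating over $\xi$ gives the volume identity. For other $y$, both sides vanish. ∎

### D.3 Proof of Theorem 3

Choose $\kappa\in(0,1]$ with $(s+1)\kappa\le\eta$. Apply Lemma 3 with
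$$
N=\max\big\{2,\lceil K_*^{1/(d(1+2\kappa))}\rceil\big\}.
$$
Let $L$ be the least power of two with $L\ge48qn$. Then $N\le L\le96qn\le CK_*^{1/d}$.

*Step 1: Slabs and cells.* Dilate the cube to $[0,L]^d$, and divide it into unit cells. Integrals $dx$ remain normalized, so each cell has measure $L^{-d}$.

Along the last coordinate, place $4q$ disjoint slabs of height $12n$, aligned with the cells. Label them $(\nu,\vartheta,\pm)$, where $\nu\le q$ and $\vartheta\in\{0,\frac12\}$. Each slab has a local height $\zeta\in[-6n,6n]$. Label its cells $(z,i)$, where $z\le L^{d-1}$ is the horizontal position and $i\le\zeta<i+1$.

Let $\mathsf H$ be a Hadamard matrix of order $L^{d-1}$, so its entries are $\pm1$ and its rows are orthogonal. Index arms by pairs $\mathbf k=(k,k')$, with $k\le N$ and $k'\le L^{d-1}$. Index instances likewise by $\mathbf j=(j,j')$.

*Step 2: The instances.* On cell $(z,i)$ of slab $(\nu,\vartheta,\pm)$, set
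$$
u_{\mathbf j}=\pm\,c_{j,\nu}(i)\,\mathsf H_{j'z}.
$$
Set $u_{\mathbf j}=0$ outside the slabs. Opposite slabs cancel, so $\int u_{\mathbf j}\,dx=0$. For $0<\omega\le\frac12$, to be chosen later, let $P_{\mathbf j}$ have density $1+\omega u_{\mathbf j}$. Let $P_0$ be uniform.

*Step 3: The arms.* Fix a smooth $\psi$ supported in $[-4,4]$, with three monotone pieces and with $\psi(y)=y$ on $[-3,3]$. In both slabs $(\nu,\vartheta,\pm)$, start with
$$
G_{\mathbf k}=n\,\psi\big((\zeta-\tau_{k,\nu}+\vartheta)/n\big).
$$
Set $G_{\mathbf k}=0$ outside the slabs. This function vanishes near the top and bottom of every slab. On cell $(z,l+\tau_{k,\nu})$ with $|l|\le n$, it equals $l+\vartheta$ plus the height within the cell.

In the $+$ slabs only, replace it on each of these cells by $l+\vartheta+\Phi_{a'}$, where
$$
a'=a\,\lambda(l+\vartheta)\,w_{k,\nu}(l)\,\mathsf H_{k'z},\qquad\lambda(p)=(1-|p|/n)_+ .
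$$
For a small constant $c_0$, put
$$
a=c_0n^{1-s},\qquad\rho=c_0n^{s-1}L^{-s},\qquad
g_{\mathbf k}=\tfrac12+\rho\Big(G_{\mathbf k}-\int G_{\mathbf k}\,dx\Big).
$$
In the original coordinates, a derivative of $g_{\mathbf k}$ of order $1\le p\le s$ is bounded by
$$
C\rho n(L/n)^p+C\rho aL^p\le Cc_0.
$$
Also $|\rho G_{\mathbf k}|\le C\rho n\le Cc_0$. So $g_{\mathbf k}\in\mathcal G_s$ when $c_0$ is small. For $d=1$, it has $O(q)$ monotone pieces.

*Step 4: The law of the reward.* Put $S(y)=\int u_{\mathbf j}\mathbf 1\{G_{\mathbf k}>y\}\,dx$. Before the replacement in Step 3, opposite slabs cancel exactly at every level. Only the replacements contribute, so Lemma 4 gives
$$
S(y)=\frac a{L^d}\sum_{\vartheta,\,|l|\le n}\lambda(l+\vartheta)\chi(y-l-\vartheta)
\sum_z\mathsf H_{j'z}\mathsf H_{k'z}\sum_\nu w_{k,\nu}(l)\,c_{j,\nu}(l+\tau_{k,\nu}).
$$
By orthogonality and (6),
$$
S(y)=\frac aL\,\delta_{j'k'}\sum_{p\in\frac12\mathbb Z}\lambda(p)(\delta_{jk}+\epsilon_p)\chi(y-p),\qquad|\epsilon_p|\le N^{-3}. \tag{8}
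$$
Write $\sigma=\omega a/L$. We have $\int u_{\mathbf j}G_{\mathbf k}\,dx=\int S(y)\,dy$ and $\sum_p\lambda(p)=2n$. Therefore
$$
\big|\langle g_{\mathbf k},P_{\mathbf j}\rangle-\tfrac12-\rho n\sigma\,\delta_{\mathbf j\mathbf k}\big|\le\rho n\sigma N^{-3}.
$$
Under $P_{\mathbf j}$, arm $\mathbf j$ thus beats every other arm by at least $\rho n\sigma/2$.

*Step 5: The information in one pull.* The function $\lambda$ is $1/n$-Lipschitz, and $\sum_p\chi'(y-p)=0$. So (8) gives
$$
\omega|S'(y)|\le C\sigma\,\delta_{j'k'}\big(\delta_{jk}/n+N^{-3}\big).
$$
The laws of $G_{\mathbf k}(X)$ under $P_0$ and $P_{\mathbf j}$ differ by $\omega S'(y)\,dy$, which is supported in $[-n,n+1]$. Under $P_{\mathbf j}$, the $2q$ slabs of sign $-$ alone give $G_{\mathbf k}(X)$ a density of at least $q/L\ge1/(96n)$ on this interval.

Let $d_{\mathbf j\mathbf k}$ be the KL divergence of the reward law of arm $\mathbf k$ under $P_0$ from its law under $P_{\mathbf j}$. By Fact 2,
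$$
d_{\mathbf j\mathbf k}\le96n\,\omega^2\int(S')^2\le C\sigma^2\delta_{j'k'}\big(\delta_{jk}+n^2N^{-6}\big).
$$
Since $n\le CN^2$, it follows that
$$
\sum_{\mathbf j}d_{\mathbf j\mathbf k}\le C\sigma^2\qquad\text{for every }\mathbf k. \tag{9}
$$

*Step 6: The regret.* Keep $K_0=\min\{K,N^d\}\ge2$ of the indices, both as arms and as instances. If $K>K_0$, fill the remaining places with copies of one arm, and identify those copies with it.

Fix a policy, and let $n_{\mathbf j}$ be its number of pulls of arm $\mathbf j$. By (9) and Fact 2, comparison with $P_0$ gives
$$
\frac1{K_0}\sum_{\mathbf j}\mathbb E_{\mathbf j}n_{\mathbf j}\le\frac T{K_0}+T\sqrt{\frac{C\sigma^2T}{K_0}} .
$$
Take $\sigma=c_1\sqrt{K_0/T}$, with $c_1$ small enough that the right side is at most $3T/4$. This choice is admissible. Indeed $K_0\le CK_*$ and $K_*^{1+2s/d}\le T$, so
$$
\omega=\frac{\sigma L}a\le\frac{\sigma L^s}{c_0}\le Cc_1\sqrt{K_*^{1+2s/d}/T}\le\tfrac12
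$$
when $c_1$ is small.

Some instance therefore has regret at least $\rho n\sigma T/8$. Finally, $\rho n\ge cq^{-s}\ge cK_*^{-s\kappa}$ and $K_0\ge K_*^{1/(1+2\kappa)}$. The regret is thus at least
$$
cK_*^{1/2-(s+1)\kappa}\sqrt T\ \ge\ cK_*^{1/2-\eta}\sqrt T. \qquad∎
$$

### D.4 Proof of Proposition 5

Fix a nonzero smooth $\phi$, compactly supported in $(0,1)$, with $\int\phi=0$ and $|\phi|\le1$. Put $m=\lceil T^{1/(2s+2)}\rceil$, $\phi_i(x)=\phi(mx-i)$ for $0\le i<m$, and $\varepsilon=c_0m^{-s}$. For $\sigma,\theta\in\{\pm1\}^m$, use the arms and densities
$$
g_\sigma=\tfrac12+\varepsilon\sum_i\sigma_i\phi_i,\qquad f_\theta=1+\tfrac12\sum_i\theta_i\phi_i .
$$
For small $c_0$, the arms lie in $\mathcal G_s$. The mean reward is $\frac12+\varepsilon\|\phi\|_2^2\,(\sigma\cdot\theta)/(2m)$.

Flipping one coordinate of $\theta$ changes every Bernoulli mean by at most $\varepsilon/m$. The KL divergence between the two histories is then at most $CT\varepsilon^2/m^2\le\frac12$, again for small $c_0$. For uniform $\theta$, Fact 2 shows that in each round each coordinate of the chosen $\sigma$ is wrong with probability at least $\frac14$. The regret is at least $c\varepsilon T\ge cT^{(s+2)/(2s+2)}$. ∎

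## Appendix E. Proof of the Bound for Single-Peaked Rewards

**Lemma 5.** *Let the rewards be single-peaked and $1$-Lipschitz, and let $\delta,\rho\in[1/T,1]$. Every $(\delta,\rho)$-independent sequence has length at most $C\rho^{-1}\log T$.*

*Proof.* Let $n=C_0T^4$ for a large integer constant $C_0$, and put $r=\lceil\log_2(12n)\rceil$. Choose $C_1$ so that $\Lambda\ge6r+2$. Suppose there is an independent sequence of length $N=\lfloor108\rho^{-1}\log(3n)\rfloor+1$, with witnesses $u_i$.

Extend each reward function to $[-1,2]$ by letting it descend to zero with unit slope on both sides. For $y>0$, every nonempty set $\{g_k>y\}$ is now an interval $(a,b)$ with $g_k(a)=g_k(b)=y$.

Divide $[-1,2)$ into $3n$ cells of length $1/n$. Call a cell *heavy* if $|u_i|(\text{cell})>\delta$ for some $i\le N$. The number of heavy cells is at most $2N/\delta$, which is at most $\rho n/8$ when $C_0$ is large.

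*Constructing matchings.* For each $i$, the levels $y\in(0,1)$ with $|u_i(g_{k_i}>y)|>\Lambda\delta$ have measure at least $\rho$. They therefore include at least $\rho n/4$ levels that are pairwise at least $2/n$ apart. For each of these levels, join the two cells containing the endpoints of $\{g_{k_i}>y\}$. By the Lipschitz condition, different levels use different cells. Discard the edges touching a heavy cell. This leaves a set $M_i$ of at least $\rho n/8$ disjoint edges.

For a cell $v$, let $U_i(v)$ be the $u_i$-mass strictly to the left of $v$. Across any retained edge, the change in $U_i$ is within $2\delta$ of the $u_i$-mass of the corresponding interval. So $U_i$ changes by at most $3\delta$ across edges of $M_j$ with $j<i$, and by more than $6r\delta$ across edges of $M_i$. Every edge of $M_i$ therefore joins cells at distance more than $2r$ in the graph $M_1\cup\dots\cup M_{i-1}$.

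*Counting edges.* We use an exponential distance potential, as in [20]. Add the matchings in order, and track
$$
\varphi(v)=\sum_x2^{-\mathrm{dist}(v,x)}\in[1,3n].
$$
These values never decrease. Let $vw$ be an edge of $M_i$, labelled so that $\varphi(v)\le\varphi(w)$ before $M_i$ is added. At that time, every cell is at distance more than $r$ from at least one of $v$ and $w$. After $M_i$ is added, the value at $v$ is at least
$$
\sum_x\max\{2^{-\mathrm{dist}(v,x)},\,2^{-1-\mathrm{dist}(w,x)}\}
\ge\varphi(v)+\tfrac12\varphi(w)-3n2^{-r}\ge\tfrac54\varphi(v),
$$
where the distances and potentials are the old ones.

The edges of $M_i$ are disjoint, so $\sum_v\log\varphi(v)$ increases by at least $|M_i|\log\frac54$. Hence
$$
N\,\frac{\rho n}8\log\tfrac54\le3n\log(3n).
$$
This gives $N<108\rho^{-1}\log(3n)$, a contradiction. ∎

**Proof of Theorem 4.** There are at most $T$ batches. By Fact 3, with probability at least $1-2T^{-3}$, every completed batch has uniform error at most its value of $\delta/2$. The complementary event adds at most $1$ to the expected regret. Assume from now on that all batches are accurate.

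In a completed phase $p$, the true law $P$ is a valid choice in step 2. So $u=\hat P-P$ satisfies $\sup_y|u(g_k>y)|\le\delta$ for every arm in the sequence chosen for $(\delta,\rho)$. No active arm extends that sequence. Thus, for every active arm $k$ and every $\rho\in\{1,\frac12,\dots,\epsilon\}$,
$$
\mathrm{Leb}\{y\in(0,1):|u(g_k>y)|>\Lambda\epsilon/\rho\}<\rho .
$$
Also $|u(g_k>y)|\le1\le\Lambda$. Splitting the levels dyadically according to the size of $|u(g_k>y)|$ gives
$$
|\langle g_k,u\rangle|\le\int_0^1|u(g_k>y)|\,dy\le\Lambda\epsilon+2p\Lambda\epsilon=E_p .
$$
So the optimal arm is never deactivated, and every arm surviving phase $p$ has gap at most $4E_p\le C2^{-p}\log^2T$.

By Lemma 5, the length of phase $p$ is at most
$$
\sum_\rho C\,\frac{\log T}\rho\cdot\frac{\rho^2\log T}{\epsilon^2}\le C\epsilon^{-2}\log^2T .
$$
Its regret is therefore at most $C\epsilon^{-1}\log^4T$. Summing over dyadic $\epsilon\ge T^{-1/2}\log T$ gives $C\sqrt T\log^3T$. After the last phase, every active arm has gap at most $CT^{-1/2}\log^3T$. The remaining rounds therefore also contribute at most $C\sqrt T\log^3T$. ∎
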